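\documentclass[a4paper,UKenglish]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[left=2.5cm,right=2.5cm,top=2.5cm,bottom=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[pdfborder={0 0 0}]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand\Class[1]{\mathrm{#1}}
\newcommand\tw{\operatorname{tw}}
\newcommand\prof{\operatorname{prof}}
\newcommand\cF{\mathcal F}
\newcommand\cG{\mathcal G}
\newcommand\cP{\mathcal P}
\newcommand\cC{\mathcal C}
\newcommand\cT{\mathcal T}
\newcommand\FVS{p\text{\normalfont-\textsc{fvs}}}
\newcommand\FDel{p\text{\normalfont-}\cF\text{\normalfont-\textsc{deletion}}}

\title{Computing Kernels in Logarithmic Space:\\
Feedback Vertex Set, Planar Minors, and Meta-Kernelization}
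\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bannach and Tantau proved that it is P-hard to predict the outcome of the standard reduction rules for the feedback vertex set problem, and asked whether a polynomial kernel can nevertheless be computed in parallel. We show that deterministic logarithmic space, and hence AC$^1$, suffices for this problem and for two large families of problems. First, for every fixed $\epsilon>0$, undirected feedback vertex set has a logspace kernel of $O(k^{2+\epsilon})$ bits. An exponent below~$2$ is impossible even in polynomial time, unless $\Class{NP}\subseteq\Class{coNP/poly}$. Second, for every fixed finite family~$\cF$ that contains a planar graph, the problem of destroying all $\cF$-minors by $k$ vertex deletions has a polynomial logspace kernel on general graphs. Third, every problem with finite integer index whose yes-instances have protrusion decompositions of size $O(k)$ has a logspace kernel with $O(k)$ vertices. This includes planar dominating set and the linear kernels of bidimensionality theory. The proofs rest on a logspace algorithm that approximates the best protrusion decomposition of an arbitrary graph, and on a principle that turns mild compression into polynomial kernels without leaving logarithmic space.
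\end{abstract}

\section{Introduction}

A \emph{kernelization} shrinks an instance of length~$n$ with parameter~$k$ to an equivalent instance whose size depends only on~$k$. It is the part of a parameterized algorithm that has to deal with the whole input, so it is the part that one would most like to run in parallel or with little memory. The size of the kernel matters as much as the cost of finding it, since the kernel is afterwards handed to an exponential-time algorithm.

Many of the most general results on small kernels use \emph{protrusions}, which are parts of a graph with small boundary and small tree width. They yield linear kernels for large classes of problems on sparse graphs~\cite{Meta,Bidim,Kim}, and polynomial kernels on all graphs for hitting the minors from any finite family that contains a planar graph~\cite{FLMS}. These algorithms find one reducible part, replace it, and search again, because each replacement may enable the next.

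Bannach and Tantau~\cite{BT} gave evidence that such dependencies are a real obstacle, already for the feedback vertex set problem $\FVS$. They showed that the joint effect of its three elementary reduction rules is $\Class P$-hard to compute and that testing the Flower Rule is as hard as matching in general graphs. The best parallel kernel they obtained has size $f(k)$ for a computable function~$f$ and needs $\Class{AC}^{1+\epsilon}$-circuits. They asked whether a polynomial kernel can be computed in parallel. Behind this lies a broader question: \emph{how much kernel size do we have to give up for parallelism?}

\subparagraph*{Our Contributions.}
For the kernels just mentioned, we give up very little. All our algorithms are deterministic and use $O(\log n)$ bits of work space, independently of~$k$. In particular, they can be implemented by uniform $\Class{AC}^1$-circuits of polynomial size.

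\begin{enumerate}
\item For every fixed $\epsilon>0$, the problem $\FVS$ has a logspace kernel of $O(k^{2+\epsilon})$ bits (Theorem~\ref{thm:fvs}). This answers the question from~\cite{BT} and is essentially optimal in both resources. Any kernelization decides the $\Class L$-complete problem of recognizing forests~\cite{BT,CM}, and $O(k^{2-\epsilon})$ bits are impossible in polynomial time unless $\Class{NP}\subseteq\Class{coNP/poly}$~\cite{DvM}.

\item For every fixed finite family $\cF$ that contains a planar graph, $\FDel$ has a polynomial logspace kernel (Theorem~\ref{thm:fdel}). The graphs in $\cF$ may be disconnected. The exponent is linear in the maximum tree width~$\eta$ of an $\cF$-minor-free graph. Under the same complexity assumption, linear growth in $\eta$ is in general necessary even in polynomial time~\cite{GJLS}.

\item Every problem with finite integer index and linear-size protrusion decompositions has a logspace kernel with $O(k)$ vertices (Theorem~\ref{thm:meta}). Thus the meta-theorems on linear kernels from~\cite{Meta,Bidim,Kim} hold in logarithmic space, with only a constant-factor loss in size.
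\end{enumerate}
Table~\ref{table:overview} compares these bounds with earlier ones. As in the sequential meta-theorems, our algorithms contain finite tables that depend on the problem. We prove that the tables exist, but do not bound their size.

Two tools replace the repeated application of rules. The first finds all protrusions at once. For fixed~$r$, it computes in any graph a protrusion decomposition of width $O(r)$ whose size is within a constant factor of the smallest one of width~$r$ (Theorem~\ref{thm:skeleton}). The second says that it is enough to shrink an instance from length $n$ to length $k^{O(1)}n^{0.99}$ without increasing $k$ (Theorem~\ref{thm:boot}). We may therefore lose factors of $n^\epsilon$, and with this slack a constant number of rounds can do the work of a long sequential process.

\begin{table}[htpb]
\caption{Kernels computed in this paper in space $O(\log n)$. The middle column lists earlier parallel or space-bounded kernels; ``--'' means that we know of no such kernel of polynomial size. Corollary~\ref{cor:meta} gives the precise conditions for the last two rows.}
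\label{table:overview}
\begin{center}\small
\begin{tabular}{lll}
\toprule
Problem & Earlier & This paper\\
\midrule
$\FVS$ & size $f(k)$ in $\Class{AC}^{1+\epsilon}$~\cite{BT} & $O(k^{2+\epsilon})$ bits\\
 & $O(k^2)$ edges, space $k^{O(1)}\log n$~\cite{KS} & \\
$\FDel$, some $H\in\cF$ planar & -- & $O(k^{9\eta+13})$ bits\\
planar dominating set & $O(k)$, space $O((k+\sqrt n)\log n)$~\cite{BM} & $O(k)$ vertices\\
bidimensional problems of~\cite{Bidim} & -- & $O(k)$ vertices\\
tree-width-bounding problems of~\cite{Kim} & -- & $O(k)$ vertices\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\subparagraph*{Related Work.}
Fafianie and Kratsch~\cite{FK} gave polynomial logspace kernels for hitting and packing sets of bounded size and for related graph problems. For $\FVS$, kernels with $O(k^2)$ edges can be computed in polynomial time~\cite{Thomasse,Iwata} and in space $k^{O(1)}\log n$~\cite{KS}. A recent preprint~\cite{Subquadratic} lowers the number of vertices in the sequential setting; we measure bits. Parallel reduction algorithms for graphs of bounded tree width go back to Bodlaender and Hagerup~\cite{BH}, and we rely throughout on the logspace algorithms of Elberfeld, Jakoby, and Tantau~\cite{EJT} for such graphs. These do not apply directly, since the tree width of our inputs grows with~$k$. Bertram et al.~\cite{Dynamic} study meta-kernelization for dynamic sparse graphs.

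Several sequential ideas enter our proofs. The closest precursor of Section~\ref{sec:skeleton} is the work of W\l odarczyk~\cite{Wlodarczyk}, who enumerates maximal connected protrusions, groups them by their neighborhoods, and counts them by important separators towards an unknown modulator. We use a different notion of maximality, which bounds the overlap at every vertex without reference to a modulator. Section~\ref{sec:minors} takes the high-degree argument, near-protrusions, and the use of well-quasi-ordering from Fomin et al.~\cite{FLMS}. Its treatment of disconnected minors is close to that of Sharma and W\l odarczyk~\cite{SW}. The exchange argument in Section~\ref{sec:fvs} is a variant of Thomass\'e's~\cite{Thomasse}. Chains of parallel kernelizations were studied, with a view to work efficiency, in~\cite{BST}.

\subparagraph*{Organization of This Paper.}
Section~\ref{sec:prelim} fixes the terminology, shows that mild compression suffices, and collects tools for bounded tree width. Section~\ref{sec:skeleton} computes protrusion decompositions. We then treat problems with finite integer index in Section~\ref{sec:meta}, hitting minors in Section~\ref{sec:minors}, and the feedback vertex set problem in Section~\ref{sec:fvs}.

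\section{Logarithmic Space and Kernelization}\label{sec:prelim}

A parameterized problem is a language $Q$ with a parameter function~$\kappa$. A \emph{logspace kernel} of size $f$ is a logspace-computable map that sends every $x$ to an equivalent instance of length at most $f(\kappa(x))$. An algorithm that \emph{decides} or \emph{rejects} an instance outputs a fixed yes- or no-instance. We freely use that a constant number of logspace functions can be composed in logarithmic space, and that connected components can be computed in logarithmic space~\cite{Reingold}.

Graphs are simple and undirected and are encoded by adjacency lists. The input length is~$n$; it bounds the number of vertices plus edges. For a vertex set $A$, the set $N(A)$ consists of the neighbors of $A$ outside~$A$, and $N[A]=A\cup N(A)$. We call $A$ \emph{connected} if it is non-empty and $G[A]$ is connected. Note that $\tw(G)<w$ means that $G$ has a tree decomposition with bags of at most $w$ vertices. In asymptotic bounds, $k$ is read as $k+1$, and hidden constants depend on all objects declared fixed.

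\subparagraph*{Mild Compression Suffices.}
Logspace functions cannot in general be composed an unbounded number of times. They can if the intermediate results shrink quickly enough.

\begin{theorem}\label{thm:boot}
Let $(Q,\kappa)$ be a parameterized problem, $a\ge0$, and $0<\delta<1$. Suppose that a logspace function $R$ satisfies, for all non-empty $x$,
\[
x\in Q\iff R(x)\in Q,\qquad \kappa(R(x))\le\kappa(x),\qquad |R(x)|\le c\,(\kappa(x)+1)^a\,|x|^\delta .
\]
Then for every $\epsilon>0$ the problem has a logspace kernel of size $O(k^{a/(1-\delta)+\epsilon})$ that does not increase the parameter.
\end{theorem}

\begin{proof}
Choose a rational $\gamma\in(\delta,1)$ with $a/(\gamma-\delta)\le a/(1-\delta)+\epsilon$. Put $x_0=x$ and $x_{i+1}=R(x_i)$. We output the first $x_i$ with $|x_i|\le1$ or $|x_{i+1}|>|x_i|^\gamma$. It exists because the lengths decrease strictly until then. In the second case we have $|x_i|^{\gamma-\delta}<c(\kappa(x)+1)^a$, which is the required bound.

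The words $x_j$ are not stored. To obtain a symbol of $x_{j+1}$, we simulate $R$ on $x_j$ and recursively compute each symbol of $x_j$ that the simulation reads. This level of the recursion stores a configuration of $R$ and an output position, which takes $O(\log|x_j|)$ bits. All levels that are used satisfy $1\le\log|x_j|\le\gamma^j\log n$. The whole stack therefore takes $O(\sum_j\gamma^j\log n)=O(\log n)$ bits. An outer loop with $O(\log n)$ further bits computes $|x_1|,|x_2|,\dots$ until the stopping condition holds.
\end{proof}

\subparagraph*{Tools for Bounded Tree Width.}
Formulas of monadic second-order logic (MSO) quantify over vertices and vertex sets. They may refer to a fixed number of vertex colors.

\begin{fact}[\cite{EJT}]\label{fact:ejt}
Fix $w$ and an MSO-formula $\varphi(Z)$. In logarithmic space one can decide whether $\tw(G)<w$. If this holds, one can also compute a tree decomposition with bags of size at most~$w$ and decide, for given $j$, whether a set $Z$ with $|Z|=j$ satisfies $\varphi$ in~$G$.
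\end{fact}

In a \emph{boundaried graph}, some vertices carry pairwise distinct positive integers as labels. They form the \emph{boundary}, and the other vertices form the \emph{interior}. The graph is \emph{$t$-boundaried} if all labels are at most~$t$. The \emph{gluing} $J\oplus K$ arises from the disjoint union by identifying vertices with equal labels; labels and colors are kept, and parallel edges are merged. A \emph{congruence} is an equivalence relation on $t$-boundaried graphs that is respected by three operations: gluing, forgetting a label, and permuting the labels. The \emph{$q$-type} of a boundaried graph consists of its label set and the MSO-sentences of quantifier rank at most $q$ that it satisfies, where labels are constant symbols.

\begin{fact}[for instance \cite{CE}]\label{fact:types}
For fixed $t$, $q$, and colors, there are finitely many $q$-types of $t$-boundaried graphs, each is defined by an MSO-sentence, and having the same $q$-type is a congruence.
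\end{fact}

Suppose that $J$ has a rooted tree decomposition with bags of size at most~$t$ whose root bag contains the boundary. Then we can write down in logarithmic space a \emph{term} over the three operations that evaluates to~$J$. For each node, take the graph induced by its bag with all vertices labeled. Glue the terms of the children to it, after forgetting the labels of the vertices outside the bag and renaming the others. At the root, forget and rename so that the boundary of $J$ remains. For a fixed congruence with finitely many classes, the class of a subterm is the state of a finite tree automaton. By Fact~\ref{fact:ejt}, it can be computed in logarithmic space.

\begin{lemma}\label{lem:find}
In Fact~\ref{fact:ejt}, one can also output a set $Z$ of size $j$ that satisfies $\varphi$, if there is one.
\end{lemma}

\begin{proof}
Take a term for $G$ with empty boundary. Each vertex loses its label at exactly one node, so sets $Z$ correspond to markings of these nodes. A marked node gives its vertex a new color. Let $q$ be the quantifier rank of $\varphi$. Call a triple $(v,\sigma,i)$ \emph{feasible} if some marking of exactly $i$ nodes of the subterm at $v$ produces the $q$-type~$\sigma$. Feasibility is decided by applying Fact~\ref{fact:ejt} to this subterm.

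Assign to the root the first feasible triple that has $i=j$ and whose type satisfies~$\varphi$. Given the triple of a node, fix the first choice of its mark and of feasible triples for its at most two children that produces this triple. This defines one solution~$Z$. To learn whether a node is marked, we walk to it from the root and store only the current triple.
\end{proof}

A \emph{pattern} is a family of connected vertex sets that is defined by a fixed MSO-formula. For instance, for a fixed connected graph $P$, the connected sets $U$ such that $P$ is a minor of $G[U]$ form a pattern. We call them \emph{$P$-sets}.

\begin{lemma}\label{lem:packcover}
Fix $w$ and a pattern. Given $G$ with $\tw(G)<w$ and a number $m$, one can compute in logarithmic space either a \emph{cover}, which is a set of at most $wm$ vertices that meets every member of the pattern, or a \emph{packing}, which consists of $m$ pairwise disjoint and non-adjacent members.
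\end{lemma}

\begin{proof}
In a tree decomposition, the nodes whose bags meet a connected set form a subtree. In a family of subtrees, the maximum number of disjoint ones equals the minimum number of nodes that meet all of them. Hence a cover or a packing exists. Covers are found by Lemma~\ref{lem:find}. If there is none, consider the formula
\[
\psi(A):\quad\text{there is $U\supseteq A$ such that each component of $G[U]$ is a member with exactly one vertex in $A$.}
\]
Use Lemma~\ref{lem:find} to find such a set $A$ of size $m$. Then color $A$ and use the lemma again to find~$U$.
\end{proof}

\section{Computing Protrusion Decompositions in Parallel}\label{sec:skeleton}

We describe a protrusion decomposition by its central part.

\begin{definition}
An \emph{$r$-skeleton} of $G$ is a set $Y\subseteq V(G)$ such that every component $C$ of $G-Y$ satisfies $|N(C)|\le r$ and $\tw(G[C])<r$. Uniting the components that have the same neighborhood yields the \emph{protrusions} of~$Y$. The \emph{size} of the skeleton is $|Y|$ plus the number of protrusions.
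\end{definition}

Up to the values of the constants, an $r$-skeleton of size $s$ is the same as an $(O(s),O(r))$-protrusion decomposition in the sense of~\cite{Meta}; compare~\cite[Lemma~8]{SW}. The aim of this section is the following theorem.

\begin{theorem}\label{thm:skeleton}
For every $r\ge1$ there are a constant $c$ and a logspace algorithm that outputs, for any graph $G$, a $16r$-skeleton whose size is at most $c$ times the minimum size of an $r$-skeleton of~$G$.
\end{theorem}

We start with the usual closure under least common ancestors, in the form in which we need it.

\begin{lemma}\label{lem:refine}
Fix $w$. Suppose that we are given $G$, a set $Y_0$, and a partition of $V(G)\setminus Y_0$ into sets $V_1,\dots,V_p$, each of which is a union of components of $G-Y_0$ and satisfies $\tw(G[N[V_j]])<w$. Then we can compute in logarithmic space a $2w$-skeleton $Y\supseteq Y_0$ of size $O(|Y_0|+p+\sum_j|N(V_j)|)$.
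\end{lemma}

\begin{proof}
For each $j$, compute a rooted tree decomposition of $G[N[V_j]]$. Mark the root and, for each vertex of $N(V_j)$, one node that contains it. Also mark the least common ancestor of any two of these nodes. This gives at most $2|N(V_j)|+2$ marked nodes. Let $Y$ be the union of $Y_0$ and all marked bags.

A component $C$ of $G-Y$ lies in some $V_j$, so $\tw(G[C])<w$. The nodes whose bags meet $C$ lie in one component of the $j$th tree without its marked nodes. This component is adjacent either to a single marked node, or to a marked node and its nearest marked proper ancestor. Each vertex of $N(C)$ occurs both in this component and in a marked bag of the $j$th tree, hence in one of the adjacent marked bags. So $|N(C)|\le2w$, and there are at most $4^w$ possible neighborhoods per marked node.
\end{proof}

\begin{corollary}\label{cor:modskeleton}
Fix $w$. Given $G$ and $X$ with $\tw(G-X)<w$, one can compute in logarithmic space a $2w$-skeleton of size $O(|N[X]|+1)$ that contains~$X$.
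\end{corollary}

\begin{proof}
Use $Y_0=N[X]$ and $V_1=V(G)\setminus N[X]$.
\end{proof}

\subparagraph*{A Substitute for Small Tree Width.}
We would like to take all maximal protrusions simultaneously. To control their overlap we need a family that is closed under unions, but a union can have larger tree width than its parts. We therefore use a notion based on the linked sets of Reed~\cite{Reed}.

Fix $r$ and write $d(A)=|N(A)|$. A set $W$ of exactly $4r+1$ vertices is \emph{linked} if, for every set $Z$ of at most $2r$ vertices, some component of $G-Z$ contains more than $2r$ vertices of~$W$. A vertex set is \emph{light} if it contains at most $2r$ vertices of every linked set. Subsets of light sets are light.

\begin{lemma}\label{lem:light}
Let $A,B\subseteq V(G)$.
\begin{enumerate}
\item If $d(A)\le r$ and $\tw(G[A])<r$, then $A$ is light.
\item If $A$ is light, then $\tw(G[A])\le6r$.
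\item If $A$ and $B$ are light and $d(A),d(B)\le r$, then $A\cup B$ is light.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, let $|W|=4r+1$ and $|A\cap W|>2r$. A tree decomposition of $G[A]$ has a bag $Z$ with $|Z|\le r$ such that each component of $G[A]-Z$ contains at most half of $A\cap W$. Every component of $G-(Z\cup N(A))$ lies inside or outside~$A$, and in both cases it contains at most $2r$ vertices of~$W$. So $W$ is not linked.

For the second claim we use the classical recursion. We show by induction that every induced subgraph $J$ of $G[A]$ has, for every $W_0\subseteq V(J)$ with $|W_0|\le4r$, a tree decomposition with bags of size at most $6r+1$ whose root bag contains~$W_0$. This is trivial if $J$ has at most $6r+1$ vertices. Otherwise extend $W_0$ to a set $W\subseteq V(J)$ of size $4r+1$. Since $A$ is light, $W$ is not linked. So there is $Z\subseteq V(J)$ with $|Z|\le2r$ such that each component $C$ of $J-Z$ has $|C\cap W|\le2r$. The graph $J[C\cup Z]$ misses a vertex of $W$, and induction applies to it with the set $(C\cap W)\cup Z$. Attach the resulting decompositions to the root bag $W\cup Z$.

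For the third claim, let $W$ be linked. Some component $C$ of $G-(N(A)\cup N(B))$ contains more than $2r$ vertices of~$W$. If $C$ met $A$, it would be contained in $A$, which is light. So $C$ avoids $A$, and likewise~$B$. Hence $|(A\cup B)\cap W|\le2r$.
\end{proof}

A \emph{chip} is an inclusion-maximal set among the connected light sets $C$ with $d(C)\le r$. The closure property allows us to run the branching argument for important separators~\cite{Marx,CLL}, although there is no target set from which chips are separated.

\begin{lemma}\label{lem:chips}
Every vertex lies in at most $4^r$ chips.
\end{lemma}

\begin{proof}
The function $d(A)=|N[A]|-|A|$ is submodular. Let $A$ be connected and $Z\subseteq N(A)$. Call a set \emph{admissible} if it is light, contains $A$, and avoids~$Z$. Let $\cC(A,Z)$ be the family of admissible chips, and let $\lambda=\lambda(A,Z)$ be the minimum of $d$ over all admissible sets. The neighborhood of an admissible set contains $Z$. Hence $|Z|\le\lambda\le r$ whenever $\cC(A,Z)\ne\emptyset$. For such pairs we prove $|\cC(A,Z)|\le2^{\mu}$ by induction on $\mu=2r-\lambda-|Z|\ge0$. The lemma is the case $A=\{v\}$ and $Z=\emptyset$.

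Passing from an admissible set to its component that contains $A$ does not increase~$d$. So we can choose an inclusion-maximal connected admissible set $A^*$ with $d(A^*)=\lambda$. Let $C\in\cC(A,Z)$. Since $A^*\cap C$ is admissible,
\[
d(A^*\cup C)\le d(A^*)+d(C)-d(A^*\cap C)\le d(C)\le r.
\]
The set $A^*\cup C$ is connected, and it is light by Lemma~\ref{lem:light}. As $C$ is a chip, we get $A^*\subseteq C$.

If $N(A^*)=Z$, which holds in particular for $\mu=0$, then $C=A^*$ because $C$ is connected and avoids~$Z$. Otherwise choose $u\in N(A^*)\setminus Z$. Then
\[
\cC(A,Z)\subseteq\cC(A^*,Z\cup\{u\})\cup\cC(A^*\cup\{u\},Z).
\]
For the first pair, $|Z|$ has grown and $\lambda$ has not decreased. For the second, $\lambda$ has grown, by the maximality of~$A^*$. Each of the two families therefore has at most $2^{\mu-1}$ members.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:skeleton}]
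A connected set $C$ with $d(C)\le r$ is a component of $G-N(C)$, so it is described by at most $r+1$ vertices. Being linked, light, or a chip can thus be tested by looping over tuples of constantly many vertices and testing connectivity. Hence we can list the chips in logarithmic space.

Let $N_1,\dots,N_p$ be the distinct neighborhoods of chips, and let $Q_j$ be the union of the chips with neighborhood~$N_j$. These chips are components of $G-N_j$. Lemma~\ref{lem:light} therefore gives $\tw(G[N[Q_j]])\le7r$. Let $Y_0$ consist of $N_1\cup\dots\cup N_p$ and all vertices that lie in no chip. Each component of $G-Y_0$ meets a chip and avoids its neighborhood, so it is contained in that chip. Assign it to the first $Q_j$ that contains it, and let $V_j$ be the union of the components assigned to~$Q_j$. We output the skeleton given by Lemma~\ref{lem:refine} for $w=7r+1$. It is a $16r$-skeleton since $2w\le16r$.

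Now let $Y^*$ be any $r$-skeleton, of size~$s$. By Lemma~\ref{lem:light}, every component of $G-Y^*$ is light and thus contained in a chip. So all vertices that lie in no chip belong to~$Y^*$. At most $4^r|Y^*|$ chips meet $Y^*$, by Lemma~\ref{lem:chips}. Every other chip is contained in a component of $G-Y^*$ and, being maximal, equals it. We conclude that $p\le4^rs$ and $|Y_0|\le s+rp$. Finally, $N(V_j)\subseteq N_j\cup(Q_j\cap Y_0)$, and Lemma~\ref{lem:chips} yields
\[
\sum\nolimits_j|N(V_j)|\le rp+4^r|Y_0|.
\]
The output therefore has size $O(s)$.
\end{proof}

\section{Parallel Kernels for Problems with Finite Integer Index}\label{sec:meta}

Following~\cite{Meta}, a \emph{graph problem} is an isomorphism-closed set $\Pi$ of pairs $(G,k)$ with $k\in\mathbb Z$ such that, for each $G$, the answer is the same for all negative~$k$. For boundaried graphs $J$ and $J'$ with the same labels, we write $J\equiv_\Delta J'$ if
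\[
(J\oplus K,k)\in\Pi\iff(J'\oplus K,k-\Delta)\in\Pi
\]
for all boundaried graphs $K$ and all $k\in\mathbb Z$. We write $J\equiv J'$ if this holds for some \emph{offset} $\Delta\in\mathbb Z$. The problem has \emph{finite integer index}~\cite{BF,Meta} if, for every $t$, the relation $\equiv$ has finitely many classes of $t$-boundaried graphs.

\begin{lemma}\label{lem:replace}
Fix $r$, $q$, and a problem $\Pi$ with finite integer index. Given an $r$-boundaried graph $J$ whose interior has tree width less than $r$, one can compute in logarithmic space a boundaried graph $J'$ of constant size and an offset $\Delta\ge0$ such that $J\equiv_\Delta J'$ and $J'$ has the same $q$-type as~$J$.
\end{lemma}

\begin{proof}
Each of the three operations on $J$ can be moved to the other operand of $J\oplus K$. For instance, forgetting a label in $J$ or in $K$ results in the same glued graph. Hence $\equiv$ is a congruence, offsets add under gluing, and the other two operations preserve them. Intersecting $\equiv$ with equality of $q$-types gives a congruence with finitely many classes of $2r$-boundaried graphs. We choose a representative of each class.

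Suppose first that for the members $J$ of the class the answer for $(J\oplus K,k)$ never depends on~$k$. Then every offset is valid between any two members, and we choose any member. Otherwise fix a $K$ for which it does depend on~$k$. Let $\theta(J)\ge0$ be the least $k$ for which the answer differs from the one for negative values. Then $J\equiv_\Delta J'$ forces $\Delta=\theta(J)-\theta(J')$. We choose a member that minimizes~$\theta$.

A finite table records the representative and a valid offset for every $2r$-boundaried graph on at most $2r$ vertices, and for the result of applying an operation to representatives. Add the boundary of $J$ to all bags of a tree decomposition of its interior. Compute a term for $J$ and the classes of all subterms, and sum the table offsets over all nodes. By induction on the term, the sum is a valid offset from $J$ to its representative~$J'$. It is non-negative if the class of $J$ is of the second kind. For the first kind we output~$0$.
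\end{proof}

For disjoint vertex sets $C$ and $B$, let $G\langle C,B\rangle$ be the graph $G[C\cup B]$ without the edges inside $B$, where the vertices of $B$ are labeled $1,\dots,|B|$ in increasing order. For a protrusion $R$ of a skeleton $Y$ we have $G=G\langle R,N(R)\rangle\oplus(G-R)$. \emph{Replacing} $R$ means substituting the graph from Lemma~\ref{lem:replace} for the first operand. Since the type is preserved, the new graph has no edges inside its boundary. A replacement thus changes neither $G[Y]$ nor the other protrusions. We can compute all replacements independently and analyze them one after another.

We say that $\Pi$ has \emph{linear skeletons} on a class $\cG$ if there are constants $r$ and $c$ such that $G$ has an $r$-skeleton of size at most $c(k+1)$ for all yes-instances $(G,k)$ with $G\in\cG$ and $k\ge0$, or for all such no-instances.

\begin{theorem}\label{thm:meta}
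Let $\cG$ be an MSO-definable class of graphs, and let $\Pi$ have finite integer index and linear skeletons on~$\cG$. There is a logspace algorithm that, given $G\in\cG$ and $k\ge0$, either decides $(G,k)$ or outputs an equivalent instance $(G',k')$ such that $G'\in\cG$ has $O(k)$ vertices and $-1\le k'\le k$.
\end{theorem}

\begin{proof}
Compute a skeleton by Theorem~\ref{thm:skeleton}. If its size exceeds a suitable constant multiple of $k+1$, then $G$ has no $r$-skeleton of size at most $c(k+1)$, and this decides the instance. Otherwise replace all protrusions, where $q$ is the quantifier rank of a sentence that defines~$\cG$. Subtract the sum of the offsets from $k$, and change a negative result to~$-1$. Every replacement preserves the answer and, by Fact~\ref{fact:types}, membership in~$\cG$. What remains are $O(k)$ skeleton vertices and $O(k)$ pieces of constant size.
\end{proof}

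The combinatorial parts of the sequential meta-theorems supply exactly these hypotheses. We use the terms \emph{quasi-coverable}, \emph{linear-separable}, and \emph{bidimensional} as in the cited papers, and only through the following facts. CMSO is MSO with modular counting.

\begin{fact}[\cite{Meta}]\label{fact:meta}
For a quasi-coverable problem (its yes-instances have bounded genus by definition), there is an $r$ such that all yes-instances $(G,k)$ have an $r$-skeleton of size $O(k)$.
\end{fact}

\begin{fact}[\cite{Kim}]\label{fact:kim}
For every graph $H$ and every $\eta$ there is an $r$ such that every $H$-topological-minor-free graph $G$ with a set $X$ satisfying $\tw(G-X)\le\eta$ has an $r$-skeleton of size $O(|X|+1)$.
\end{fact}

\begin{fact}[\cite{Bidim}]\label{fact:bidim}
Let $\Pi$ be a CMSO-definable, linear-separable optimization problem. Suppose that $\Pi$ is minor-bidimensional and $H$ is any graph, or that $\Pi$ is contraction-bidimensional and $H$ is an apex graph. Then $\Pi$ has finite integer index, and there is an $\eta$ such that every $H$-minor-free graph $G$ has a set $X$ of $O(\mathrm{opt}(G)+1)$ vertices with $\tw(G-X)\le\eta$.
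\end{fact}

\begin{corollary}\label{cor:meta}
The following problems have logspace kernels with $O(k)$ vertices:
\begin{enumerate}
\item all quasi-coverable problems with finite integer index;
\item on $H$-topological-minor-free graphs, all problems with finite integer index whose yes-instances reach constant tree width after $O(k)$ vertex deletions;
\item on $H$-minor-free graphs, all problems that satisfy the hypotheses of Fact~\ref{fact:bidim}.
\end{enumerate}
\end{corollary}

\begin{proof}
Excluding a fixed minor or topological minor is MSO-definable, and $H$-minor-free graphs are $H$-topological-minor-free. The three facts therefore allow us to apply Theorem~\ref{thm:meta}. In the last case, use the yes-instances for minimization and the no-instances for maximization.
\end{proof}

By~\cite{Bidim}, the last item includes dominating set, connected dominating set, and dominating set at any fixed distance on apex-minor-free graphs, and so on planar graphs. It also includes cycle packing and feedback vertex set on every proper minor-closed class.

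\section{Parallel Kernels for Hitting Minors}\label{sec:minors}

Fix a finite family $\cF$ of non-empty graphs that contains a planar graph. There is a constant $\eta$ such that all $\cF$-minor-free graphs have tree width at most~$\eta$~\cite{GM5}. A \emph{deletion set} of $G$ is a set $S$ such that $G-S$ is $\cF$-minor-free. The problem $\FDel$ asks for a deletion set of size at most~$k$, and we may assume $k<|V(G)|$. It covers deletion to any fixed tree width, path width, or tree depth. Let $h$ be the largest number of vertices of a graph in $\cF$, and let $\cP$ be the set of the connected components of the graphs in~$\cF$.

\begin{theorem}\label{thm:fdel}
Let $\cF$ be finite and contain a planar graph, and let $\eta$ bound the tree width of $\cF$-minor-free graphs. Then $\FDel$ has a logspace kernel of $O(k^{9\eta+13})$ bits that does not increase~$k$.
\end{theorem}

On general graphs, yes-instances need not have small skeletons. We first find a deletion set $X$ of size $O(kn^\epsilon)$. We then delete all but polynomially many of the edges at $X$, which creates a small skeleton, and replace its protrusions. Theorem~\ref{thm:boot} finally removes the dependence on~$n$.

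\subparagraph*{Finding an Approximate Solution.}

\begin{lemma}\label{lem:approx}
For every fixed $\epsilon>0$ there is a logspace algorithm that, given $(G,k)$, either correctly rejects or outputs a deletion set of size $O(kn^\epsilon)$.
\end{lemma}

\begin{proof}
Let $\ell=\lceil1/\epsilon\rceil$ and $\tau=\lceil n^{1/\ell}\rceil$. Define constants by $w_0=\eta+1$, $\rho_i=32w_i$, and $w_{i+1}=\rho_iw_i$. We construct graphs $G_0=G,G_1,\dots,G_\ell$, where $m_i$ denotes the number of vertices plus edges of~$G_i$. Round~$i$ has three steps.
\begin{enumerate}
\item Let $D_i$ be the set of vertices of degree greater than $m_i/((k+1)\tau)$, so that $|D_i|\le2(k+1)\tau$. Put $G_i'=G_i-D_i$.
\item Compute a $\rho_i$-skeleton $Y_i$ of $G_i'$ by Theorem~\ref{thm:skeleton} with $r=2w_i$.
\item Obtain $G_{i+1}$ from $G_i'[Y_i]$ by turning the neighborhood of each protrusion into a clique.
\end{enumerate}
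Neighborhoods in round $i$ refer to~$G_i'$. Let $X'=D_0\cup\dots\cup D_{\ell-1}\cup V(G_\ell)$. As $\ell$ is constant, this set is computed in logarithmic space.

\emph{The graph $G-X'$ has constant tree width.} Let $Z\subseteq Y_i$ and $\tw(G_{i+1}-Z)<w$. For each component $C$ of $G_i'-Y_i$, the clique $N(C)\setminus Z$ lies in a bag. Attach to that bag a decomposition of $G_i'[C]$ with $N(C)\setminus Z$ added to all bags. This shows $\tw(G_i-D_i-Z)<\max(w,2\rho_i)$. Start with $Z=V(G_\ell)$ and apply this for $i=\ell-1,\dots,0$.

\emph{For yes-instances, $X'$ is small.} We show by induction that $m_i=O(k+n/\tau^i)$ and that there is a set $X_i$ of size $O(k)$ with $\tw(G_i-X_i)<w_i$. For $i=0$ take a solution. In the inductive step, only $O(m_i/\tau)$ edges of $G_i'$ are incident to~$X_i$. By Corollary~\ref{cor:modskeleton}, $G_i'$ has a $2w_i$-skeleton of size $O(k+m_i/\tau)$. So the size of $Y_i$ obeys the same asymptotic bound. The edges of $G_{i+1}$ comprise $O(m_i/\tau)$ old edges at $X_i$, at most $w_i|Y_i|$ other old edges, and at most $\rho_i^2$ new edges per protrusion. Hence $m_{i+1}=O(k+m_i/\tau)$.

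Let $X_{i+1}$ consist of $X_i\cap Y_i$ and the neighborhoods of those components of $G_i'-Y_i$ that meet~$X_i$. Then $|X_{i+1}|\le\rho_i|X_i|$. Take a decomposition of $G_i'-X_i$ with bags of size at most~$w_i$. In every bag, replace each vertex that belongs to a component $C$ of $G_i'-Y_i$ by $N(C)$, and then delete~$X_{i+1}$. A remaining vertex $y$ is adjacent only to components that avoid~$X_i$. Each of them occupied a subtree that intersects the subtree of~$y$, so the bags that now contain $y$ are connected. All edges of $G_{i+1}-X_{i+1}$ are covered, and the bags have size at most $\rho_iw_i$. This completes the induction.

For yes-instances we thus have $|X'|=O(k\tau)=O(kn^\epsilon)$, and we reject if this bound fails. Otherwise we use Lemma~\ref{lem:find} to search for a deletion set of $G-X'$ of size at most~$k$. We output its union with $X'$, and reject if there is none.
\end{proof}

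The last step matters: the tree width of $G-X'$ depends on $\epsilon$, while the output leaves tree width at most~$\eta$. The exponents below are therefore independent of~$\epsilon$.

\subparagraph*{Replacing Protrusions.}
If $\cF$ contains disconnected graphs, the problem need not have finite integer index. The next lemma, a variant of~\cite[Lemma~13]{SW}, takes the place of this property.

\begin{lemma}\label{lem:few}
Let $b=h(\eta+1)$ and $c_0=|\cF|(\eta+1)b$. Let $R\subseteq V(G)$, and suppose that $G$ contains $k+b$ disjoint $P$-sets for every $P\in\cP$ that is a minor of $G[R]$. If $S$ is a minimum deletion set of $G$ and $|S|\le k$, then $|S\cap R|\le|N(R)\setminus S|+c_0$.
\end{lemma}

\begin{proof}
We claim that every $H\in\cF$ has a component $P_H$ such that $G-S$ does not contain $b$ disjoint $P_H$-sets. Suppose otherwise, and fix a rooted decomposition of $G-S$ of width at most~$\eta$. A bag meets at most $\eta+1$ disjoint sets. By the duality for subtrees, each of the at most $h$ components $P$ of $H$ therefore has a family of $h$ many $P$-sets whose subtrees are pairwise disjoint. Among all these subtrees, select one whose top node is deepest. Any other subtree that meets it contains this top node, so it meets at most one member of each other family. Discard these members and the family of the selected subtree, and repeat. We obtain disjoint sets for all components of~$H$. So $H$ is a minor of $G-S$, a contradiction.

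By the hypothesis and $|S|\le k$, the graph $P_H$ is not a minor of $G[R]$. By Lemma~\ref{lem:packcover}, a set $Z_H$ of at most $(\eta+1)b$ vertices meets all $P_H$-sets of $G-S$. Put $S'=(S\setminus R)\cup N(R)\cup\bigcup_HZ_H$. Each component of $G-S'$ is a subgraph of $G[R]$ or of $G-S-Z_H$, so it has no $P_H$-minor. Thus $S'$ is a deletion set, and $|S'|\ge|S|$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:exchange}
For all $t$ and $c$ there is a $q$ with the following property. Let $J$ and $J'$ be $t$-boundaried graphs of the same $q$-type, and let $S$ be a deletion set of $J\oplus K$ with at most $c$ vertices in the interior of~$J$. Then these vertices can be exchanged for equally many interior vertices of $J'$ to give a deletion set of $J'\oplus K$.
\end{lemma}

\begin{proof}
Let $q_0$ be the quantifier rank of the sentence ``the red vertices form a deletion set.'' For each $j\le c$ and each $q_0$-type $\sigma$, an MSO-sentence says that coloring some $j$ interior vertices red produces the type~$\sigma$. Let $q$ bound the ranks of these finitely many sentences. Color $S$ red, attributing the colors of boundary vertices to~$K$. Then $J'$ has a coloring with the same number of red vertices and the same $q_0$-type as the colored graph~$J$. Apply Fact~\ref{fact:types}.
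\end{proof}

\begin{lemma}\label{lem:compress}
Fix $r$. Given $(G,k)$ and an $r$-skeleton $Y$ of size $s$, one can compute in logarithmic space an equivalent instance $(G',k)$ with $O(s+k)$ vertices and at most $|E(G[Y])|+O(s+k)$ edges. Any fixed MSO-property of $G$ can be preserved.
\end{lemma}

\begin{proof}
For each $P\in\cP$, apply Lemma~\ref{lem:packcover} to the $P$-sets of $G-Y$ with $m=k+b$. Call $P$ \emph{rare} if we get a cover. Otherwise let $A_P$ contain one vertex from each member of the packing. Then $G$ satisfies the formula $\psi_P(A_P)$ from the proof of that lemma. Let $Y_0$ be the union of $Y$, all covers, and all sets~$A_P$. Apply Lemma~\ref{lem:refine} with $w=2r$ to the sets $R\setminus Y_0$, where $R$ ranges over the protrusions of~$Y$. We obtain a $4r$-skeleton $Y'\supseteq Y_0$ of size $O(s+k)$.

Replace each protrusion of $Y'$ by a constant-size graph of the same $q$-type, using Lemma~\ref{lem:replace} for the empty problem. For large enough $q$, each single replacement preserves the given MSO-property and two invariants: no protrusion has a rare graph as a minor, and the whole graph satisfies $\psi_P(A_P)$ for all other $P\in\cP$. For the second invariant, apply Fact~\ref{fact:types} with $A_P\subseteq Y'$ as a color of the unchanged operand.

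By the invariants, Lemma~\ref{lem:few} applies to the replaced part both before and after the replacement. In either graph, a minimum deletion set of size at most $k$ thus has at most $4r+c_0$ vertices in that part. By Lemma~\ref{lem:exchange}, the two instances are equivalent if $q$ is large enough.

The replacements contribute $O(s+k)$ vertices and edges. The graph $G[Y'\setminus Y]$ has tree width less than $r$, and each of its vertices has at most $r$ neighbors in~$Y$. So $G[Y']$ has only $O(s+k)$ edges outside $G[Y]$.
\end{proof}

\begin{corollary}\label{cor:compress}
Given $(G,k)$ and a deletion set $X$ that is incident to $e$ edges, one can compute in logarithmic space an equivalent instance $(G',k)$ with $O(|X|+e+k)$ vertices and edges.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:compress} to the skeleton $Y$ from Corollary~\ref{cor:modskeleton}. The graph $G[Y]$ has at most $e+\eta|Y|$ edges.
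\end{proof}

Together with Theorem~\ref{thm:skeleton} and Fact~\ref{fact:kim}, Lemma~\ref{lem:compress} also gives a logspace version of the linear kernel of~\cite{SW}.

\begin{corollary}
For every fixed graph $H$ and every finite $\cF$ that contains a planar graph, $\FDel$ has a logspace kernel with $O(k)$ vertices on $H$-topological-minor-free graphs.
\end{corollary}

\subparagraph*{Deleting All Irrelevant Edges at Once.}
The sequential kernel deletes one irrelevant edge at a time. We instead mark a set of edges such that all unmarked edges at $X$ can be deleted together.

Put $t=3\eta+3$ and $c_1=t+c_0$. A \emph{piece} is a $t$-boundaried graph without edges inside its boundary. Its \emph{boundary edges} are the edges between boundary and interior. The \emph{profile} $\prof(J)$ of a piece $J$ is the set of all pairs $(K,j)$ with $j\le c_1$ such that $J\oplus K$ has a deletion set consisting of at most $j$ interior vertices of~$J$. By Lemma~\ref{lem:exchange}, the profile is determined by the $q$-type for some fixed~$q$. So there are finitely many profiles, and a finite table lets us identify the profile of a piece of bounded tree width in logarithmic space. Deleting edges can only enlarge a profile.

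\begin{fact}[\cite{GM23}]\label{fact:wqo}
For graphs in which each vertex has one of finitely many colors, write $H'\preceq H$ if $H'$ has a minor model in $H$ in which the branch set of each vertex contains a vertex of the same color. Then $\preceq$ is a well-quasi-order. In particular, every class of such graphs has a finite subset such that each member of the class lies above a member of this subset.
\end{fact}

\begin{lemma}\label{lem:witness}
There is a constant $a$ such that every piece has a set of at most $a$ boundary edges with the property that deleting any set of other boundary edges does not change the profile.
\end{lemma}

\begin{proof}
Fix the set of labels. We identify a piece with its interior, in which each vertex is colored by the set of labels of its boundary neighbors. Then $J'\preceq J$ implies $\prof(J)\subseteq\prof(J')$. Indeed, let $D$ be a deletion set of $J\oplus K$ in the interior of~$J$, and let $D'$ contain the vertices of $J'$ whose branch sets meet~$D$. Then $|D'|\le|D|$, and $(J'\oplus K)-D'$ is a minor of $(J\oplus K)-D$.

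Apply Fact~\ref{fact:wqo} to the pieces of each of the finitely many profiles. We get a constant $a_0$ such that for every $J$ there is a $J'\preceq J$ with the same profile and at most $a_0$ interior vertices. In each branch set, choose a vertex of the required color, and take all boundary edges at the chosen vertices. These are at most $ta_0$ edges. If $J''$ arises from $J$ by deleting other boundary edges, then still $J'\preceq J''$. Hence $\prof(J)\subseteq\prof(J'')\subseteq\prof(J')=\prof(J)$.
\end{proof}

We call such an edge set a \emph{witness}. By monotonicity, a set of at most $a$ boundary edges is a witness as soon as deleting \emph{all} other boundary edges preserves the profile. For pieces of bounded tree width, a witness can therefore be found in logarithmic space by trying all candidates.

\begin{lemma}\label{lem:sparsify}
Given $(G,k)$ and a deletion set $X$, put $s=|X|+k+1$. One can compute in logarithmic space a spanning subgraph $G'$ of $G$ such that $(G',k)$ is equivalent to $(G,k)$ and only $O(s^{9\eta+12})$ edges of $G'$ are incident to~$X$.
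\end{lemma}

\begin{proof}
We consider two kinds of patterns in $G-X$. For each $P\in\cP$, we take the $P$-sets. For any two distinct $x,x'\in X$, we take the \emph{$xx'$-sets}, which are the connected sets that contain a neighbor of $x$ and a neighbor of~$x'$. Apply Lemma~\ref{lem:packcover} with $m=k+b+\eta+2$ to each of these $O(s^2)$ patterns. By Lemma~\ref{lem:refine} with $p=1$, the union of all covers extends to a $(2\eta+2)$-skeleton of $G-X$ of size $O(s^3)$. Let $Y$ be the union of this skeleton and~$X$. In this proof, a \emph{part} is a component of $G-Y$. We mark edges in two ways.
\begin{enumerate}
\item For each member of each packing of $xx'$-sets, mark one edge from it to $x$ and one to~$x'$.
\item Let $\nu=k+h|Y|+h+1$. For each $B\subseteq Y$ with $|B|\le t$ and each profile, \emph{select for $B$} the first $\nu$ parts $C$ such that $G\langle C,B\rangle$ has this profile, or all of them if there are fewer. Mark a witness of $G\langle C,B\rangle$ for each selected part.
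\end{enumerate}
Obtain $G'$ by deleting all unmarked edges between $X$ and the parts. All steps run in logarithmic space. The number of remaining edges at $X$ is $O(|X||Y|+s^2m+(|Y|+1)^t\nu)=O(s^{3t+3})=O(s^{9\eta+12})$.

Every deletion set of $G$ is one of~$G'$. For the converse we restore the deleted edges part by part. So let $G'\subseteq G_1\subseteq G$, let $C$ be a part, and let $G_2$ arise from $G_1$ by restoring all edges at~$C$. Let $S$ be a minimum deletion set of $G_1$, and assume $|S|\le k$. We have to find a deletion set of $G_2$ of size at most~$k$. Put $B=N_G(C)\setminus S$.

We first show $|B|\le t$. Let $x,x'\in B\cap X$ be distinct. Then $C$ is an $xx'$-set that avoids all covers, so we obtained a packing for this pattern. By the first marking rule, $G_1-S$ contains at least $\eta+2$ internally disjoint paths between $x$ and~$x'$. These vertices therefore share a bag in every decomposition of $G_1-S$ of width at most~$\eta$. By the Helly property of subtrees, $|B\cap X|\le\eta+1$. Moreover $|B\setminus X|\le2\eta+2$, which gives $|B|\le t$.

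In the same way, we obtained a packing for every $P\in\cP$ that is a minor of $G[C]$. It lies in $G-X=G_1-X$. Lemma~\ref{lem:few}, applied to $G_1$, gives $|S\cap C|\le|B|+c_0\le c_1$. Let $K$ be the graph $G_1-(C\cup S)$ with boundary~$B$. Then
\[
G_1-(S\setminus C)=G_1\langle C,B\rangle\oplus K
\qquad\text{and}\qquad
G_2-(S\setminus C)=G\langle C,B\rangle\oplus K.
\]

\emph{Case 1: $C$ was selected for $B$.} Since $G_1$ contains the witness, $G_1\langle C,B\rangle$ and $G\langle C,B\rangle$ have the same profile. This profile contains $(K,|S\cap C|)$. So we can exchange $S\cap C$ for at most as many vertices of $C$ and obtain a deletion set of~$G_2$.

\emph{Case 2: $C$ was not selected for $B$.} We claim that $S\setminus C$ is a deletion set of~$G_2$. Otherwise let $M$ be a minimal subgraph of $G\langle C,B\rangle\oplus K$ that has some $H\in\cF$ as a minor. The graph $M$ consists of a tree for each vertex of $H$ and a connecting edge for each edge of $H$, and every leaf of a non-trivial tree is an end of a connecting edge. So $M$ has maximum degree at most $h$ and at most $h$ components. A part that meets $M$ contains a component of $M$ or is joined to $Y$ by an edge of~$M$. Hence $M$ meets at most $h|Y|+h$ parts.

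As $C$ was not selected, there are $\nu$ selected parts $C'$ with $\prof(G\langle C',B\rangle)=\prof(G\langle C,B\rangle)$. One of them avoids both $S$ and~$M$. Then $M$ is a subgraph of $G\langle C,B\rangle\oplus(K-C')$, so the common profile does not contain $(K-C',0)$. Because of its witness, $G_1\langle C',B\rangle$ has this profile as well. Thus $G_1\langle C',B\rangle\oplus(K-C')$ has a minor from~$\cF$. But this graph is a subgraph of $G_1-S$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fdel}]
Put $e=9\eta+12$. Apply Lemma~\ref{lem:approx}, Lemma~\ref{lem:sparsify}, and Corollary~\ref{cor:compress} in this order. We obtain an equivalent instance with the same parameter and $O((kn^\epsilon)^e)$ vertices and edges. It can be encoded in $O(k^en^{(e+1)\epsilon})$ bits. Instances that are decided are mapped to fixed instances with parameter~$0$. For small enough $\epsilon$, Theorem~\ref{thm:boot} gives a kernel of $O(k^{e+1})$ bits.
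\end{proof}

\begin{corollary}
For every finite $\cF$ that contains a planar graph, $\FDel$ can be decided in space $O(k\log k+\log n)$.
\end{corollary}

\begin{proof}
Enumerate all sets of at most $k$ vertices of the kernel, whose bits are recomputed on demand. Test each set using Fact~\ref{fact:ejt}.
\end{proof}

\section{A Near-Optimal Parallel Kernel for Feedback Vertex Set}\label{sec:fvs}

The problem $\FVS$ is the case $\cF=\{K_3\}$. Multigraphs, as used in~\cite{BT}, are covered as well, since subdividing every edge twice yields an equivalent simple graph. Theorem~\ref{thm:fdel} already gives a polynomial kernel, and we now lower its exponent.

\begin{theorem}\label{thm:fvs}
For every fixed $\epsilon>0$, the problem $\FVS$ has a logspace kernel of $O(k^{2+\epsilon})$ bits.
\end{theorem}

Thomass\'e's kernel uses a maximum matching to find a set that expands into vertices with no other neighbors. We do not compute such a set. We compute a short chain of sets, each of which expands strongly into the vertices that have all their neighbors in the preceding set. Which member of the chain is used in the exchange argument will depend on the solution under consideration.

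\begin{lemma}\label{lem:expansion}
Fix $\epsilon>0$. Given a bipartite graph with shores $U$ and $\cT$ and with $n$ vertices, one can compute in logarithmic space a set $U^*\subseteq U$ with the following properties.
\begin{enumerate}
\item Only $O(n^\epsilon|U|)$ members of $\cT$ have a neighbor outside $U^*$.
\item For every $A\subseteq U$ that meets $U^*$ there is a set $U'\subseteq U$ such that more than $2|A\cap U'|$ members of $\cT$ have a neighbor in $A$ and all their neighbors in~$U'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell=\lceil2/\epsilon\rceil$, and let $\tau$ be the least positive integer with $\tau^\ell>n$. Then $\tau^2=O(n^\epsilon)$. We construct sets $U=U_0\supseteq U_1\supseteq\dots\supseteq U_\ell=U^*$. Writing $\cT_i$ for the members of $\cT$ with all neighbors in $U_i$, we ensure that
\begin{enumerate}
\item[(a)] $|\cT_i\setminus\cT_{i+1}|\le4\ell^2\tau^2|U|$, and
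\item[(b)] every $A'\subseteq U_{i+1}$ has at least $2\tau|A'|$ neighbors in $\cT_i$.
\end{enumerate}

Given $U_i$, put $W_0=U_i$ and perform rounds $j=0,\dots,\ell-1$. In round $j$, each $T\in\cT_i$ that has $d\ge1$ neighbors in $W_j$ gives $\lceil n/d\rceil$ tokens to each of them. Let $W_{j+1}$ be the set of vertices of $W_j$ that receive fewer than $4\ell\tau n$ tokens in this round. Finally put $U_{i+1}=U_i\setminus W_\ell$. The whole construction has $\ell^2$ rounds and thus runs in logarithmic space.

Each vertex of $U_{i+1}$ has received at least $4\ell\tau n$ tokens, while each $T$ hands out at most $2\ell n$ tokens over the $\ell$ rounds. This proves~(b). For~(a), call $T$ \emph{exceptional} in round $j$ if more than $d/\tau$ of its $d$ neighbors in $W_j$ lie in~$W_{j+1}$. It then gives more than $n/\tau$ tokens to $W_{j+1}$, which receives at most $4\ell\tau n|U|$ tokens in this round. So at most $4\ell\tau^2|U|$ members are exceptional per round. A member that is never exceptional has at most $n/\tau^\ell<1$ neighbors in $W_\ell$ and hence belongs to $\cT_{i+1}$.

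Summing (a) over $i$ gives the first property. Suppose that the second fails for $A$ and each of the choices $U'=U_0,\dots,U_{\ell-1}$. Then (b) yields $2\tau|A\cap U_{i+1}|\le2|A\cap U_i|$ for all $i<\ell$. Hence $|A|\ge\tau^\ell|A\cap U^*|>n$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fvs}]
Let $\delta>0$ be small. By Lemma~\ref{lem:approx}, we reject or obtain a feedback vertex set $X$ of size $O(kn^\delta)$. For each $x\in X$, apply Lemma~\ref{lem:packcover} with $m=k+1$ to the connected sets of the forest $G-X$ that contain at least two neighbors of~$x$. A packing yields $k+1$ cycles that share only $x$, so $x$ belongs to every solution. Delete all such vertices from $G$ and $X$ and decrease $k$ accordingly, rejecting if it becomes negative. This does not change the forest $G-X$. All size bounds below refer to the original value of~$k$.

Each remaining $x\in X$ has a cover $H_x$ of size $O(k)$. Put $U_x=(X\setminus\{x\})\cup H_x$, and let $\cT_x$ be the set of trees of $G-X-H_x$ that are adjacent to~$x$. Each of these trees is joined to $x$ by exactly one edge, and its other neighbors lie in~$U_x$. Apply Lemma~\ref{lem:expansion} with $\delta$ to the adjacency relation between $U_x$ and $\cT_x$, and call the result~$U_x^*$.

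\emph{Every minimum feedback vertex set $S$ of $G$ contains $x$ or all of $U_x^*$.} Suppose that $x\notin S$ and that $A=U_x\setminus S$ meets $U_x^*$. The lemma provides a set $U'\subseteq U_x$ and a family $\cT'\subseteq\cT_x$ of more than $2|A\cap U'|$ trees, each with a neighbor in $A\cap U'$ and with all neighbors in $U'\cup\{x\}$. If two of these trees avoided $S$ and had a common neighbor $u\in A$, then $G-S$ would contain a cycle through $x$ and~$u$. So at most $|A\cap U'|$ trees of $\cT'$ avoid $S$, and more than $|A\cap U'|$ meet it. The set
\[
S'=\Bigl(S\setminus\bigcup\cT'\Bigr)\cup U'
\]
is therefore smaller than~$S$. In $G-S'$, each tree of $\cT'$ is attached to the rest by a single edge, so no cycle meets these trees. A cycle that avoids them would lie in $G-S$. Thus $S'$ is a feedback vertex set, which contradicts the minimality of~$S$.

Since this holds for \emph{every} minimum solution, we can use it for all $x$ at once. Obtain $G'$ from $G$ as follows. For all $x\in X$ and $u\in U_x^*$, add two new vertices, each adjacent exactly to $x$ and~$u$. For all $x\in X$, delete the edge from $x$ to each tree $T\in\cT_x$ with $N_G(T)\subseteq U_x^*\cup\{x\}$.

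\emph{The instances $(G,k)$ and $(G',k)$ are equivalent.} If $S$ is a minimum feedback vertex set of $G$, then the new vertices have degree at most one in $G'-S$, so $G'-S$ is a forest. Conversely, let $S$ be a feedback vertex set of~$G'$. A new vertex has degree two and can be exchanged for a neighbor, so we may assume $S\subseteq V(G)$. Because of the new cycles of length four, $S$ contains $x$ or all of $U_x^*$ for each~$x$. Consider a deleted edge from $x$ to $T$ that is present in $G-S$. Then $U_x^*\subseteq S$, so this is the only edge of $G-S$ that leaves $T\setminus S$, and it lies on no cycle. Every cycle of $G-S$ would therefore be a cycle of $G'-S$.

The set $X$ is still a feedback vertex set of~$G'$. Each $x\in X$ keeps at most $|U_x|$ edges to $U_x$ and $O(n^\delta|U_x|)$ edges to trees of $\cT_x$, and it causes at most $4|U_x|$ new edges. As $|X|$ and $|U_x|$ are $O(kn^\delta)$, only $O(k^2n^{3\delta})$ edges of $G'$ are incident to~$X$. Corollary~\ref{cor:compress} yields an equivalent instance with $O(k^2n^{3\delta})$ vertices and edges, and hence with $O(k^2n^{4\delta})$ bits. The parameter has not increased. By Theorem~\ref{thm:boot}, we obtain a logspace kernel with exponent $2/(1-4\delta)+\delta$, which is at most $2+\epsilon$ for small enough~$\delta$.
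\end{proof}

\begin{corollary}
For every fixed $\epsilon>0$, a uniform family of $\Class{AC}^1$-circuits of polynomial size computes a kernel of $O(k^{2+\epsilon})$ bits for $\FVS$.
\end{corollary}

\section{Conclusion and Outlook}

The protrusion-based kernels studied here do not need sequential computation. In logarithmic space, the linear kernels of the meta-theorems stay linear, the kernels for hitting minors from a family with a planar graph stay polynomial, and for feedback vertex set the exponent grows by an arbitrarily small amount. This is consistent with the $\Class P$-hardness result of Bannach and Tantau, since our algorithms never determine the graph that the classical rules would produce.

We leave open whether $\FVS$ has a logspace kernel with $O(k^2)$ edges. Our use of Theorem~\ref{thm:boot} does not reach this bound, because every round has to shrink the instance by a polynomial factor. It would also be interesting to know whether mild compression can be achieved in logarithmic space for problems such as odd cycle transversal, whose polynomial kernels rely on cuts and matroids.

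\end{document}
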